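\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Diag}{diag}
\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{A Short Proof of the Performance Bound for the Volume Correlation Subspace Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume correlation detector of Shi, Zhang and Wang tests for a signal from a known subspace when the clutter subspace is unknown. Their main theorem says how many noisy samples bring the test quantity close to its noiseless value. We give a short proof of this theorem, with the same sample size, the same error bounds and a probability bound of the same form. The proof compares two projectors and conditions on the part of the data that lies in the signal subspace. It needs neither the limiting law of sample eigenvectors nor perturbation theory for determinants. It is valid at finite sample size, for every signal distribution with finite second moments.
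\end{abstract}

\section{Introduction}

This paper concerns the following detection problem.

\begin{Problem}\label{prob}
Let $H_S,H_C\subset\mathbb{R}^n$ be a known target subspace and an unknown clutter subspace, with $\dim H_C=d_1\geq1$, $\dim H_S=d_2\geq1$ and $H_S\cap H_C=\{0\}$. From samples
\[
y_l=x_l+w_l,\qquad w_l\sim\mathcal{N}(0,\sigma^2I_n),\qquad l=1,\dots,m,
\]
decide whether the $x_l$ range over $H_S\oplus H_C$ (target present) or only over $H_C$ (target absent).
\end{Problem}

The matched subspace detector \cite{scharf} applies when $H_C$ is known. For unknown $H_C$, Shi, Zhang and Wang \cite{szw,szwlong} introduced the volume correlation (VC) subspace detector and stated a non-asymptotic guarantee for it \cite[Theorem 1]{szw}. Their argument combines the limiting Gaussian law of sample eigenvectors \cite{stoica}, a concentration lemma, determinant perturbation bounds \cite{ipsen} and a rank computation. It treats the limiting law as exact at finite $m$ and does not estimate the resulting error. The abstract of \cite{pad}, which proposes a different detector, also describes the earlier analysis as flawed; we have not seen the full text of that paper.

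Here the theorem is derived from three short lemmas. Apart from textbook linear algebra, the only results quoted are Hoeffding's inequality and the standard bounds on the extreme singular values of a Gaussian matrix.

The techniques have precedents. Lemma \ref{lem:vol} rests on the known continuity of Ritz values in the trial subspace \cite{kja}. Lemma \ref{lem:res} is the residual argument of Davis and Kahan \cite{dk}, applied to one vector at a time. Its closest relative is the bound of Cai and Zhang \cite[Proposition 1]{cz}, which charges every direction with the smallest gap. The sample size in \cite{szw} charges each direction with its own gap, so we keep the residuals separate, as Nakatsukasa does for Ritz vectors \cite{nak}. Conditioning on the signal coordinates is used for spiked covariance models by Paul \cite{paul} and Nadler \cite{nadler}. Our contribution is to combine these ideas into a complete proof that reaches the stated sample size.

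Section II collects the tools. Sections III and IV treat the detector without and with noise, and Section IV states the theorem. The proof is in the Appendix.

\section{Preliminary Background}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $Q_S$ and $Q_C$ for orthonormal basis matrices of $H_S$ and $H_C$, and $P_S^\perp=I-Q_SQ_S^\top$. Eigenvalues and singular values are listed in decreasing order. The $j$th elementary symmetric function of the singular values of $A$ is $s_j(A)$, with $s_0(A)=1$.

\subsection{Principal Angles between Subspaces}

For orthogonal projectors $P,\hat P$ of the same rank, both $\|\hat P-P\|$ and $\|(I-\hat P)P\|$ equal the sine of the largest principal angle between their ranges \cite[Theorem I.5.5]{ss}. The Frobenius norm dominates the spectral norm, so for any orthonormal basis $e_1,\dots,e_k$ of the range of $P$,
\begin{equation}\label{eq:angle}
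\|\hat P-P\|^2\leq\sum_{i=1}^k\|(I-\hat P)e_i\|^2 .
\end{equation}

\subsection{The Volume of a Matrix}

A matrix $B$ with $d$ columns has volume $\Vol_d(B)=\sqrt{\det(B^\top B)}$. If $U$ has $k$ orthonormal columns, taking a Schur complement gives
\begin{equation}\label{eq:schur}
\Vol_{k+d_2}^2([U,Q_S])=\det(U^\top P_S^\perp U).
\end{equation}
The eigenvalues of $U^\top P_S^\perp U$ lie in $[0,1]$, and hence so does this volume.

\subsection{Tail Bounds}

Let $W$ be an $a\times b$ matrix with independent $\mathcal{N}(0,1)$ entries, and let $t\geq0$. Then \cite[Theorem II.13]{ds}
\begin{align}
\mathbb{P}\{\|W\|>\sqrt a+\sqrt b+t\}&\leq e^{-t^2/2},\label{eq:max}\\
\mathbb{P}\{\sigma_{\min}(W)<\sqrt b-\sqrt a-t\}&\leq e^{-t^2/2},\label{eq:min}
\end{align}
where in (\ref{eq:min}) $a\leq b$ and $\sigma_{\min}$ is the $a$th singular value. Hoeffding's inequality \cite{hoeffding} says that the average of $m$ independent variables with values in $[-K,K]$ is farther than $t$ from its mean with probability at most $2e^{-mt^2/(2K^2)}$.

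\section{The VC Subspace Detector in a Noiseless Environment}

The \emph{signal subspace} is $H_S\oplus H_C$ if the target is present and $H_C$ if it is absent. Its dimension $k$ is $d_1+d_2$ or $d_1$ accordingly. Without noise, samples that span this subspace supply an orthonormal basis $Q$ of it, and the detector computes $\Vol_{k+d_2}([Q,Q_S])$. By (\ref{eq:schur}), the square of this number is the product of the eigenvalues $a_1,\dots,a_k$ of
\[
A=Q^\top P_S^\perp Q .
\]
The kernel of $A$ is $\{z:Qz\in H_S\}$. If the target is present, exactly $d_2$ of the $a_j$ therefore vanish, and the volume is zero. If it is absent, none vanishes, $A$ is similar to $Q_C^\top P_S^\perp Q_C$, and the volume is
\[
\tau=\Vol_{d_1+d_2}([Q_S,Q_C])>0 .
\]

\section{The VC Subspace Detector in a Noisy Environment}

\subsection{Main Idea}

With noise, $Q$ has to be estimated. The volume depends only on the estimated subspace, so there is no need to follow individual eigenvectors. To control the subspace, split the data into a block $X$ inside the signal subspace and a block $Z$ orthogonal to it. The block $Z$ is pure noise and is independent of $X$. The left singular vectors of $X$ span the true subspace, and they are approximate eigenvectors of the sample correlation matrix. Given $X$, their residuals are \emph{exactly} independent and Gaussian. This fact takes the place of the limit theorem.

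\subsection{The Model and the Test Quantity}

The $x_l$ are i.i.d.\ with finite second moments, and the $w_l$ are i.i.d.\ and independent of them. As in \cite{szw}, the matrix $\mathrm{R}_y=\mathbb{E}\,y_1y_1^\top$ has eigenvalues
\[
\lambda_1\geq\dots\geq\lambda_k>\lambda_{k+1}=\dots=\lambda_n=\sigma^2>0,
\]
and its $k$ leading eigenvectors span the signal subspace. From now on they are the columns of $Q$.

Given $m\geq k$ samples $Y=[y_1,\dots,y_m]$, let $\hat Q$ consist of $k$ leading orthonormal eigenvectors of $YY^\top/m$. The test quantity, written $T(R^{(m)})$ in \cite{szw}, is
\[
T=\Vol_{k+d_2}([\hat Q,Q_S]).
\]
A target is declared when $1/T$ is large. The dimension $k$ is taken as given, as it is in the proof in \cite{szw}. We put $P=QQ^\top$ and $\hat P=\hat Q\hat Q^\top$.

\subsection{Theoretical Property of the VC Subspace Detector}

The sample size is governed by
\[
\Gamma=\sum_{\substack{i,j=1\\ j\neq i}}^{k}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}
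+(n-k)\sum_{i=1}^k v_i,\quad
v_i=\frac{\lambda_i\sigma^2}{(\lambda_i-\sigma^2)^2}.
\]
This is a sum of $k(n-1)$ terms of the form $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$, each at least $\sigma^2/\lambda_1$. Since $n\geq2$,
\begin{equation}\label{eq:gamma}
\Gamma\geq(n-k)\sum_{i=1}^kv_i,\qquad \Gamma\geq\frac{kn\sigma^2}{2\lambda_1}.
\end{equation}
The following is Theorem 1 of \cite{szw}, with the dependence of the constants made explicit.

\begin{Theorem}\label{thm}
There is a constant $C>0$ with the following property. Let $0<\varepsilon<1$, $\delta>0$ and
\begin{equation}\label{eq:m}
m\geq\frac{1+\varepsilon}{(\sqrt{\delta+1}-1)^2}\,\Gamma .
\end{equation}
Then, with probability at least $1-\exp\{-kn\varepsilon^2/C\}$,
\begin{equation}\label{eq:H1}
T^2\leq\delta^{d_2}+O(\delta^{d_2+1})
\end{equation}
if the target is present ($k=d_1+d_2$), and
\begin{equation}\label{eq:H0}
|T^2-\tau^2|\leq s_{d_1-1}(Q_C^\top P_S^\perp Q_C)\,\delta+O(\delta^2)
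\end{equation}
if the target is absent ($k=d_1$).

The two remainders may be taken to be $(10\delta)^{d_2+1}$ and $\max\{2^{d_1},100\}\delta^2$. The constant $C$ depends only on the law of the $k$-vector $Q^\top x_1/\sigma$, and not on $n$, $m$, $\delta$ or $\varepsilon$. If $x_1$ is zero-mean Gaussian, $C$ depends only on the two numbers $\lambda_1/\sigma^2$ and $\lambda_k/\sigma^2$.
\end{Theorem}

Thus $1/T$ becomes large when the target is present and settles near $1/\tau$ when it is absent.

Remark 1. The constant $C$ in \cite{szw} also depends on the spectrum, through the covariances of the limiting eigenvector errors.

Remark 2. The convention $m\geq k$ is needed for the data to determine a leading $k$-dimensional eigenspace, and it loses nothing. If $m<k$, then (\ref{eq:gamma}) and (\ref{eq:m}) force $\delta>2\sigma/\sqrt{\lambda_1}$. As $T,\tau\in[0,1]$, the bounds (\ref{eq:H1}) and (\ref{eq:H0}) then hold for every orthonormal $\hat Q$, with remainders that also depend on $\lambda_1/\sigma^2$.

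Remark 3. The proof uses $\Gamma$ only through (\ref{eq:gamma}). One may therefore replace $\Gamma$ by the larger of those two lower bounds, which stays finite when signal eigenvalues coincide. The proof also shows that $\varepsilon$ can be removed, by deleting $1+\varepsilon$ from (\ref{eq:m}) and $\varepsilon^2$ from the exponent.

\section{Conclusion}

Both halves of the guarantee for the VC subspace detector follow from the single event $\|\hat P-P\|\leq\delta$. Conditioning on the signal block shows that this event has the required probability at the sample size proposed in \cite{szw}, with no asymptotic approximation.

\appendices
\section{Proof of Theorem \ref{thm}}

The first two lemmas are deterministic. The third supplies the probability estimate.

\subsection{From Projectors to Volumes}

\begin{Lemma}\label{lem:vol}
Suppose $\|\hat P-P\|\leq\delta\leq1$. If the target is present, $T^2\leq\delta^{d_2}$. If it is absent, $|T^2-\tau^2|\leq s_{d_1-1}(A)\delta+2^{d_1}\delta^2$.
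\end{Lemma}

\begin{IEEEproof}
By (\ref{eq:schur}), $T^2=\prod_j\hat a_j$, where the $\hat a_j\in[0,1]$ are the eigenvalues of $\hat Q^\top P_S^\perp\hat Q$. For any $B$, the matrices $B^\top B$ and $BB^\top$ have the same nonzero eigenvalues. So the $a_j$ and the $\hat a_j$ are the $k$ largest eigenvalues of $P_S^\perp PP_S^\perp$ and of $P_S^\perp\hat PP_S^\perp$, respectively. Weyl's inequality gives $|\hat a_j-a_j|\leq\delta$.

If the target is present, $d_2$ of the $a_j$ vanish, so $T^2\leq\delta^{d_2}$. If it is absent, expanding $\prod_j(a_j+(\hat a_j-a_j))$ gives
\[
|T^2-\tau^2|\leq\sum_{r=1}^{d_1}s_{d_1-r}(A)\delta^r ,
\]
and $s_{d_1-r}(A)\leq\binom{d_1}{r}$ bounds the terms with $r\geq2$.
\end{IEEEproof}

\subsection{A Residual Bound}

If $k=n$, then $\hat P=P=I$. Assume from here on that $p=n-k\geq1$. Rescale so that $\sigma=1$, and use the eigenvectors of $\mathrm{R}_y$ as coordinates. Then $P$ projects onto the first $k$ coordinates. Write
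\[
Y=\begin{bmatrix}X\\ Z\end{bmatrix},\qquad X=\sum_{i=1}^k\rho_iu_ib_i^\top ,
\]
where $X$ is $k\times m$ and the sum is its singular value decomposition.

\begin{Lemma}\label{lem:res}
If $\rho_k>\|Z\|$, then
\[
\|\hat P-P\|^2\leq\sum_{i=1}^k\Big(\frac{\rho_i}{\rho_i^2-\|Z\|^2}\Big)^2\|Zb_i\|^2 .
\]
\end{Lemma}

\begin{IEEEproof}
Let $M=YY^\top$ and $e_i=(u_i,0)\in\mathbb{R}^n$. Since $Y^\top e_i=\rho_ib_i$,
\[
(M-\rho_i^2I)e_i=(0,\rho_iZb_i).
\]
Every unit vector $f$ in the $(n-k)$-dimensional space $\ker P$ satisfies $f^\top Mf\leq\|Z\|^2$. By the Courant--Fischer theorem, the $n-k$ smallest eigenvalues of $M$ are at most $\|Z\|^2$. These are the eigenvalues of $M$ on $\ker\hat P$. As $\hat P$ commutes with $M$,
\begin{align*}
(\rho_i^2-\|Z\|^2)\|(I-\hat P)e_i\|
&\leq\|(I-\hat P)(M-\rho_i^2I)e_i\|\\
&\leq\rho_i\|Zb_i\| .
\end{align*}
Now apply (\ref{eq:angle}).
\end{IEEEproof}

\subsection{The Probability Estimate}

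The positive constants $c,c_0,c_1,m_0,\beta$ below depend only on the quantities allowed for $C$ in Theorem \ref{thm}.

\begin{Lemma}\label{lem:prob}
There is a constant $c$ such that, for $m\geq\max\{k,400\Gamma\}$,
\[
\pi:=\mathbb{P}\big\{\|\hat P-P\|^2>4\Gamma/m\big\}\leq e^{-c\Gamma}.
\]
\end{Lemma}

\begin{IEEEproof}
The $x_l$ lie in the range of $P$, so $Z$ is a standard Gaussian $p\times m$ matrix independent of $X$. Put
\[
\mu_i=\lambda_i-1,\qquad v=v_k=\max_iv_i,\qquad \alpha=\frac{\mu_k}{25\lambda_k},
\]
so that $v_i=\lambda_i/\mu_i^2$. Let $\Lambda=\Diag(\lambda_1,\dots,\lambda_k)$ and $G=\Lambda^{-1/2}X$. The columns $g_l$ of $G$ are i.i.d.\ with $\mathbb{E}\,g_lg_l^\top=I$. Consider the events
\begin{align*}
E_1&:\quad GG^\top\succeq(1-\alpha)mI,\\
E_2&:\quad \|Z\|\leq\sqrt m+\tfrac1{10}\sqrt{m/v},\\
E_3&:\quad \textstyle\sum_iv_i\|Zb_i\|^2\leq2\Gamma .
\end{align*}

\emph{Step 1: the three events suffice.}
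On $E_1$ we have $XX^\top\succeq(1-\alpha)m\Lambda$. Since $\mu_k/\lambda_k\leq\mu_i/\lambda_i$, this gives $\rho_i^2/m\geq\lambda_i-0.04\mu_i$. On $E_2$,
\[
\frac{\|Z\|^2}{m}\leq1+\frac{\mu_k}{5\sqrt{\lambda_k}}+\frac{\mu_k^2}{100\lambda_k}\leq1+0.21\mu_i .
\]
In particular $\rho_k>\|Z\|$. For $\rho>z\geq0$, the function $\rho/(\rho^2-z^2)$ decreases in $\rho$ and increases in $z$. Hence
\[
\frac{\rho_i}{\rho_i^2-\|Z\|^2}\leq\frac{\sqrt{m\lambda_i}}{0.75\,m\mu_i}=\frac43\sqrt{\frac{v_i}{m}} .
\]
With $E_3$, Lemma \ref{lem:res} yields $\|\hat P-P\|^2\leq\frac{32}{9}\Gamma/m<4\Gamma/m$.

\emph{Step 2: each event is likely.}
Given $X$, the $b_i$ are fixed and orthonormal, so the $Zb_i$ are independent $\mathcal{N}(0,I_p)$ vectors. Apply Markov's inequality to $\exp(\sum_iv_i\|Zb_i\|^2/(4v))$, and use (\ref{eq:gamma}) and $1-t/2\geq2^{-t}$ for $0\leq t\leq1$:
\begin{align*}
\mathbb{P}(E_3^c)&\leq e^{-\Gamma/(2v)}\prod_{i=1}^k\Big(1-\frac{v_i}{2v}\Big)^{-p/2}\\
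&\leq(2/e)^{\Gamma/(2v)}\leq e^{-\Gamma/(7v)} .
\end{align*}

Next, $\sqrt p\leq\sqrt{\Gamma/v}\leq\frac1{20}\sqrt{m/v}$. So (\ref{eq:max}) with $t=\frac1{20}\sqrt{m/v}$ gives $\mathbb{P}(E_2^c)\leq e^{-m/(800v)}$.

Finally, $\mathbb{P}(E_1^c)\leq e^{2k-c_0m}$. For zero-mean Gaussian signals, $G$ is standard Gaussian, and this follows with $c_0=\alpha^2/16$ from (\ref{eq:min}) with $t=\alpha\sqrt m/2-\sqrt k$. Indeed $t^2\geq\alpha^2m/8-k$, and the claimed bound exceeds $1$ if $t<0$. For a general law, choose $L$ so that $h_l=g_l\mathbf{1}_{\{\|g_l\|\leq L\}}$ satisfies $\mathbb{E}\,h_lh_l^\top\succeq(1-\alpha/2)I$. Since $GG^\top\succeq\sum_lh_lh_l^\top$, the event $E_1$ can fail only if some entry of $\frac1m\sum_lh_lh_l^\top$ is farther than $\alpha/(2k)$ from its mean. By Hoeffding's inequality this has probability at most $2k^2e^{-c_0m}\leq e^{2k-c_0m}$, with $c_0=\alpha^2/(8k^2L^4)$.

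Altogether,
\begin{equation}\label{eq:three}
\pi\leq e^{-\Gamma/(7v)}+e^{-m/(800v)}+e^{2k-c_0m}.
\end{equation}

\emph{Step 3: a single exponential.}
By (\ref{eq:gamma}) and $m\geq400\Gamma$,
\begin{equation}\label{eq:size}
v\leq\Gamma\leq m,\qquad k^2\leq kn\leq\lambda_1m/200 .
\end{equation}
So there are $c_1,m_0$ such that, for $m\geq m_0$, the last two terms of (\ref{eq:three}) total at most $\frac1{20}e^{-c_1m}$. For such $m$ and any $c\leq\min\{c_1,1/(14v)\}$,
\[
\pi e^{c\Gamma}\leq e^{-1/14}+\tfrac1{20}<1 .
\]

For $m<m_0$, (\ref{eq:size}) leaves finitely many triples $(k,n,m)$. The event $\|Z\|\leq1$ implies both $E_2$ and $E_3$, so
\[
1-\pi\geq\mathbb{P}(E_1)\,\mathbb{P}\{\|Z\|\leq1\}.
\]
This product is positive, because $m\geq k$ and the noise gives $G$ and $Z$ everywhere positive densities. It is determined by the triple, by $\alpha$ and by the law of $g_1$. Its minimum over the triples is therefore a constant $\beta>0$, and $\pi\leq e^{-\beta}\leq e^{-\beta\Gamma/m_0}$. Take $c=\min\{c_1,1/(14v),\beta/m_0\}$.
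\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm}}

\begin{IEEEproof}
If $\delta>1/10$, both stated remainders exceed $1$, and the bounds hold because $T,\tau\in[0,1]$. Let $\delta\leq1/10$. If $k=n$, Lemma \ref{lem:vol} applies at once.

Otherwise, $\sqrt{\delta+1}-1\leq\delta/2$ and (\ref{eq:m}) give $m\geq4\Gamma/\delta^2\geq400\Gamma$. By Lemma \ref{lem:prob} and (\ref{eq:gamma}), $\|\hat P-P\|\leq\delta$ holds except with probability at most
\[
e^{-c\Gamma}\leq e^{-kn/C}\leq e^{-kn\varepsilon^2/C},\qquad C=\frac{2\lambda_1}{c\,\sigma^2}.
\]
Lemma \ref{lem:vol} now gives (\ref{eq:H1}) and (\ref{eq:H0}).
\end{IEEEproof}

\end{document}
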